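# Cartel-Proof Price Regulation for Energy Sharing and Its Dependence on Network Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** The networked energy sharing market of Chen, Zhao, Low and Wierman corrects each prosumer's price by its gap from a cost-based reference price. This stops individual deviations. We ask how much stronger the correction must be to stop a cartel of $k$ of the $I>k$ prosumers that can make side payments. We keep their quadratic costs, DC network and condition on the market sensitivity. Every price regulation that spares prosumers with zero gap is defeated by two prosumers in some operating condition. A common spread, equal to a multiplier times the largest gap, does stop cartels, and its multiplier can be chosen within a factor $(I+1)/(I-1)$ of the least possible for any price regulation. Up to that factor, the least multiplier is $1$ on every radial network. With equal quadratic cost coefficients, its supremum over all networks is $(1+\sqrt k)/2$. If the lines also have identical reactances and form a fixed number $\nu$ of loops, its worst case is $\Theta(k^{(1-3^{-\nu})/2})$. Successive loops thus give the exponents $0,\ 1/3,\ 4/9,\ 13/27,\dots$

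**Index Terms:** energy sharing, price regulation, collusion, nodal prices, loop flows.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $I,\ L,\ \nu$ | Numbers of prosumers, lines and loops; $\nu=L-I+1$ |
| $X_l,\ \pi_l$ | Reactance and distribution factor vector of line $l$ |
| $a$ | Market sensitivity |
| $c_i,\ \rho$ | Quadratic cost coefficient; $\rho=\max_i c_i/\min_i c_i$ |
| $b_i,\ q_i$ | Bid and purchase of prosumer $i$ |
| $\lambda_i,\ \lambda_i^r,\ \delta_i$ | Clearing price, regulated price and gap |
| $S,\ k$ | A cartel and the bound on its size |
| $\kappa,\ \Lambda_k$ | Multiplier and amplification factor |

## I. Introduction

Energy sharing lets prosumers with cheap flexibility adjust on behalf of those with expensive flexibility. When line limits bind, it also gives them influence over nodal prices. Nodal price markets can then lack an equilibrium [3], and their efficiency depends on the network [4], [5].

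Chen, Zhao, Low and Wierman [1], building on [2], address this with a price regulation. Each prosumer's clearing price is compared with a reference price computed from its marginal cost, and the less favorable of the two is applied. The regulation is inactive at the resulting near-optimal equilibrium, and no prosumer gains by deviating alone.

Prosumers, however, often bid through a common aggregator. An owner of several sites can exploit loop flows [6] or curtail output to move nodal prices [7]. Core-selecting payment rules prevent collusion among bidders who would otherwise lose [8], but in a sharing market essentially everyone trades. The regulation of [1] invites a particular scheme: one member moves the price, and another collects the benefit while bidding in full compliance.

This paper determines how strong a price regulation must be to prevent such schemes. We make three contributions, all in the model of [1] and under its condition A2, recalled below.

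1) **Failure of Individual Regulation.** No regulation that leaves compliant prosumers' prices unchanged stops all two-member cartels, however severely it prices the other prosumers (Proposition 1).

2) **A Nearly Least Remedy.** We charge every trader a spread proportional to the largest gap in the market. For cartels of at most $k<I$ members, the multiplier can be chosen within a factor $(I+1)/(I-1)$ of the least that any price regulation needs, even one that uses all private data (Theorem 1).

3) **The Effect of Loops.** Up to that factor, the least multiplier is a quantity $\Lambda_k$ whose worst case is given in Table I (Theorems 2 and 3, Proposition 2). The last row is our main result.

**Table I.** Worst case of $\Lambda_k$ for equal $c_i$, over networks of any size with at most $\nu$ loops. Constants may depend on $\nu$ and $R$.

| Reactances | $\nu=0$ | $\nu=1$ | $\nu\ge2$ |
|---|---|---|---|
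| Arbitrary | $1$ | $(1+\sqrt k)/2$ | $(1+\sqrt k)/2$ |
| Within a fixed ratio $R>1$ | $1$ | $\Theta(k^{1/3})$ | $\Theta(k^{1/2})$ |
| Identical | $1$ | $\Theta(k^{1/3})$ | $\Theta(k^{(1-3^{-\nu})/2})$ |

Section II recalls the market. Sections III–V present the three contributions in order. Section VI gives extensions, Section VII gives explicit instances, and Section VIII concludes. The proofs are in the appendices.

## II. Networked Energy Sharing with Price Regulation

### A. Market model

There are $I\ge3$ prosumers, one at each bus of a connected DC network. Prosumer $i$ buys $q_i$ from the market, or sells if $q_i<0$. It covers the remainder $p_i=D_i-q_i$ of its requirement at cost $J_i(p_i)=c_ip_i^2+d_ip_i$, where $c_i>0$. Put $m_i=2c_iD_i+d_i$. At a settlement price $\lambda_i^r$, its gain over self-sufficiency is

$$U_i=m_iq_i-c_iq_i^2-\lambda_i^rq_i.\tag{1}$$

Given line limits $F_l,\tilde F_l>0$, the feasible trades form the set

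$$Q=\{q:\ \mathbf 1^Tq=0,\ \ -\tilde F_l\le\pi_l^Tq\le F_l\ \ \forall l\}.$$

The platform receives bids $b$ and minimizes $\sum_i\lambda_i^2$ subject to $q=b-a\lambda\in Q$, where $a>0$. The optimality conditions are $q\in Q$ and

$$\lambda=\tau_0\mathbf 1+\sum\nolimits_l\tau_l\pi_l,\tag{2}$$

with $\tau_l>0$ only if line $l$ is at its upper limit and $\tau_l<0$ only if it is at its lower limit. We call such a pair $(q,\lambda)$ an *outcome*. Outcomes and bid profiles correspond one to one through $b=q+a\lambda$.

A *market* consists of the graph, the reactances, $a$ and the $c_i$. An *operating condition* consists of $m\in\mathbb R^I$ and the line limits.

### B. Regulated equilibrium

Let $\epsilon=1/(a(I-1))$ and $g_i=2c_i+\epsilon$. The reference price of [1] is $J_i'(p_i)-\epsilon q_i=m_i-g_iq_i$. Define the *gap*

$$\delta_i=m_i-g_iq_i-\lambda_i.\tag{3}$$

The regulation of [1] settles a buyer at $\lambda_i+\max(\delta_i,0)$ and a seller at $\lambda_i+\min(\delta_i,0)$.

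Exactly one outcome $(\bar q,\bar\lambda)$ has $\delta=0$, because this is the optimality condition for maximizing $\sum_i(m_iq_i-g_iq_i^2/2)$ over $Q$. It is the equilibrium identified in [1, Theorem 1]. We write $\bar b$ and $\bar U_i$ for its bids and gains.

We assume throughout the condition under which [1] proves that its bidding algorithm converges. In our notation it reads:

**A2:** $ag_i\ge1$ for all $i$.

### C. Cartels and multipliers

A *price regulation* is any rule that assigns settlement prices $\lambda^r$ to each operating condition and bid profile, with $\lambda^r=\bar\lambda$ at $\bar b$. A *deviation* of a cartel $S$ is a profile $b\ne\bar b$ with $b_j=\bar b_j$ for all $j\notin S$.

**Definition 1.** (Cartel-Proofness) A price regulation is *$k$-cartel-proof* if, in every operating condition, every deviation of every cartel with $|S|\le k$ satisfies $\sum_{i\in S}U_i\le\sum_{i\in S}\bar U_i$.

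**Definition 2.** (Multiplier) A price regulation has *multiplier* $\kappa$ if $|\lambda_i^r-\lambda_i|\le\kappa\|\delta\|_\infty$ for all prosumers, bids and operating conditions.

The regulation of [1] is $1$-cartel-proof and has multiplier $1$.

## III. Cartels under Individual Regulation

**Example 1.** Let $I=3$, $a=1$, $c_i=1/4$ and $m=(4,4,1)$, with limits too large to bind. Then $g_i=1$ and $\bar b=(4,4,1)$. The price is $3$ and $\bar q=(1,1,-2)$. The two buyers together gain $3/2$.

Suppose prosumer 2 bids $5/2$ instead. The price falls to $5/2$ and $q=(3/2,0,-3/2)$. Prosumer 1 has zero gap and prosumer 2 has zero trade, so the regulation changes neither payment. Their joint gain rises to $27/16$, while the total gain of the market falls from $9/2$ to $27/8$.

*Economic intuition:* A price correction costs a prosumer in proportion to its trade. The cartel therefore assigns the gap to one member and the trade to another.

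**Proposition 1.** In any market, a price regulation with $\lambda_i^r=\lambda_i$ whenever $\delta_i=0$ is not $2$-cartel-proof.

Appendix A gives the proof. A remedy must therefore let one prosumer's gap affect another prosumer's price.

## IV. Pooled Price Regulation

We propose the *pooled regulation*

$$\lambda_i^r=\lambda_i+\kappa\,\|\delta\|_\infty\operatorname{sgn}(q_i).\tag{4}$$

It leaves the equilibrium payments unchanged and charges nothing to a prosumer who does not trade. It needs no subsidy, since $0\in Q$ gives $\sum_i\lambda_i^rq_i\ge\lambda^Tq\ge0$.

As in [1], the gaps must be computed from true costs, for example by trusted smart meters. The meters need to share only the number $\|\delta\|_\infty$, which is zero at equilibrium. An innocent bidding error widens everyone's spread in proportion to $\kappa$, so the multiplier should be as small as possible.

**Definition 3.** (Amplification Factor) For a given market,

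$$\Lambda_k=\sup\frac{|\lambda_i-\bar\lambda_i|}{\|\delta\|_\infty},$$

where the supremum is over operating conditions, cartels with $|S|\le k$, their deviations, and members $i\in S$.

**Theorem 1.** Suppose A2 holds and $1\le k\le I$. Then $\Lambda_k\ge1$, and:

1) If $\kappa\ge\frac{I+1}{I-1}\Lambda_k$, the pooled regulation is $k$-cartel-proof. In fact, after any deviation with $|S|\le k$,
$$U_i\le\bar U_i-(c_i+\epsilon)(q_i-\bar q_i)^2\qquad\forall i\in S.\tag{5}$$

2) If $k<I$, no price regulation with a multiplier $\kappa<\Lambda_k$ is $k$-cartel-proof.

Appendix C proves Theorem 1. Part 2 is a worst-case statement, and its proof uses a member whose trade is large compared with those of its partners.

**Remark.** We do not claim that the pooled game has only one Nash equilibrium. With $k=I$, however, (5) shows that $\bar b$ maximizes every prosumer's gain over all bid profiles, and Pareto dominates every profile with a different allocation.

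## V. Impact of Network Loops

### A. Arbitrary reactances

**Theorem 2.**

1) On every radial network, $\Lambda_k=1$ for all $k$ and all cost coefficients.

2) On every network,
$$\Lambda_k\le\tfrac12\Big(1+\sqrt{1+\rho(k-1)}\Big).\tag{6}$$

3) For each $k\ge2$ and $\rho\ge1$, there are markets with one loop, satisfying A2, whose $\Lambda_k$ tends to the right side of (6) as $I\to\infty$.

Appendix D gives the proof. On a radial network, the multiplier $(I+1)/(I-1)$ therefore stops cartels of every size. Once the gaps are pooled, essentially the strength used in [1] is enough.

### B. Identical reactances

The networks in Theorem 2.3 have increasingly unequal reactances as $k$ grows. With identical lines, amplification must come from the topology, and the worst-case exponent is determined by the number of loops.

**Theorem 3.** Let $\nu\ge1$ and

$$\alpha_\nu=\tfrac12\big(1-3^{-\nu}\big).$$

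There is a constant $C_\nu$, depending only on $\nu$, such that:

1) Every market with $\nu$ loops and identical reactances that satisfies A2 has $\Lambda_k\le C_\nu(\rho k)^{\alpha_\nu}$.

2) If the $c_i$ are equal and $I>k\ge C_\nu$, some $I$-bus network with $\nu$ loops and identical reactances has $\Lambda_k\ge k^{\alpha_\nu}/C_\nu$.

Appendix F proves Theorem 3. Both bounds are uniform in the size of the network.

*Economic intuition:* When a loop is congested, its prices can tilt like the voltages along a chain of resistors. Many members near the midpoint, each with a small gap, can hold the tilt, and a member at the end receives a large price change. On a chain of $n$ lines the leverage is of order $n$. The prosumers along the chain respond to their new prices, and offsetting this response takes of order $n^3$ members. This gives the exponent $1/3$. Each further loop allows another lever to be placed across the middle line of the previous one.

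### C. Comparable reactances

The exponent $1/3$ survives moderate differences between the lines. The exponents for two or more loops do not.

**Proposition 2.** Fix $R>1$ and consider markets satisfying A2 with $\max_lX_l\le R\min_lX_l$.

1) With one loop, $\Lambda_k\le1+2R(24\rho k)^{1/3}$.

2) If the $c_i$ are equal, $k$ is large enough in terms of $R$, and $I>k$, some such network with two loops has $\Lambda_k\ge\sqrt k/4$.

Appendix G gives the proof, which completes Table I.

## VI. Possible Extensions

1) **Known ownership.** The upper bounds of Section V use only the gaps of the cartel's members. If the only cartels of concern are disjoint registered portfolios, the maximum in (4) can be taken within each portfolio, with $\kappa$ equal to $\frac{I+1}{I-1}$ times the relevant upper bound.

2) **Convex costs.** Suppose $0<2c_{\min}\le J_i''\le2c_{\max}$ and $a(2c_{\min}+\epsilon)\ge1$, and put $\rho=c_{\max}/c_{\min}$. Identity (B.1) below then holds with $g_i-\epsilon$ equal to a secant slope of $J_i'$. By convexity, (C.1) holds as an upper bound with its last term removed. Hence (4), with $\frac{I+1}{I-1}$ times the relevant upper bound of Section V, remains $k$-cartel-proof.

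## VII. Case Studies

### A. Explicit instances

Take equal $c_i$ and a ring of seven identical lines. One ring bus is outside the cartel, and its two lines are congested. The other six form a chain, and each of the two middle buses feeds a lateral of 35 buses. Thus $I=77$ and $k=76$.

By Lemma 5, gaps of $\pm1$ on the laterals can move the six chain prices by $\pm0.5$, $\pm1.5$ and $\pm2.5$, while every prosumer on the ring has zero gap. Any $76$-cartel-proof regulation needs a multiplier of at least $2.5$. If one ring line is opened, the multiplier $78/76<1.03$ suffices.

Table II lists instances of the construction in Appendix F, evaluated in closed form.

**Table II.** Bounds on $\Lambda_k$ for identical lines and equal $c_i$.

| Loops $\nu$ | Parameter $n$ | Cartel size $k$ | Lower bound | Bound (6) |
|---|---|---|---|---|
| 1 | 5 | 76 | 2.5 | 4.86 |
| 1 | 39 | 21,360 | 19.5 | 73.58 |
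| 2 | 3 | 21,116 | 41.5 | 73.16 |

### B. Comparison with previous work

1) *Deviations covered.* The guarantees in [1], [2], [4], [5] concern unilateral deviations. Theorem 1 covers unknown groups of active traders with side payments, and keeps the allocation and payments of [1].

2) *Strength of the remedy.* References [6], [7] study how an owner of several sites profits from congestion. We bound, from both sides, the price correction needed to remove such profit. To our knowledge, neither this question nor the exponents of Theorem 3 have appeared before.

3) *Known tools.* Lemma 2 is the circuit description of nodal prices; see [9]. Lemma 3 is a standard parametric programming argument, and the inequality behind (6) is the usual consequence of monotonicity [10]. The bounded polyhedron in Lemma 4 adapts an idea from the theory of weighted least squares [11], [12].

## VIII. Conclusion

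Price regulation applied to each prosumer separately does not stop cartels, while a spread based on the largest gap does. Under A2, the multiplier it needs is essentially one on radial networks. On meshed networks with equal $c_i$, its worst case grows as a power of the cartel size, and for identical lines the number of loops fixes the exponent. AC power flow and unverifiable costs are not covered by these results.

## Appendix A: Proof of Proposition 1

For $T>0$, let $\bar q=(T,1,-T-1,0,\dots,0)$ and $m_i=g_i\bar q_i$. Choose limits large enough that none binds below. Then $\bar\lambda=0$.

Put $\zeta=(1/g_1+a(I-2))^{-1}$ and consider the outcome

$$\lambda=-\zeta\mathbf 1,\qquad q_1=T+\zeta/g_1,\qquad q_2=0,\qquad q_j=\bar q_j+a\zeta\quad(j\ge3).$$

It is balanced, it changes only the bids of prosumers 1 and 2, and it has $\delta_1=0$.

By (1) and (3), a prosumer with zero gap and an uncorrected price gains $(c_i+\epsilon)q_i^2$. Also $U_2=0$. The joint gain therefore rises by at least $2(c_1+\epsilon)T\zeta/g_1-(c_2+\epsilon)$, which is positive for large $T$. ∎

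## Appendix B: Three Lemmas

For a deviation of $S$, write $x=q-\bar q$ and $z=\bar\lambda-\lambda$. Then

$$\delta_j=z_j-g_jx_j\quad\forall j,\qquad\qquad x_j=az_j\quad\forall j\notin S.\tag{B.1}$$

Let $\delta^S$ equal $\delta$ on $S$ and zero elsewhere. Let $\omega_j=1/g_j$ on $S$ and $\omega_j=a$ elsewhere, and put $\Omega=\operatorname{diag}(\omega)$. Then (B.1) gives

$$x=\Omega(z-\delta^S).\tag{B.2}$$

Call a nonzero pair $(x,z)$ *admissible* for $S$ if $\mathbf 1^Tx=0$, $x_j=az_j$ outside $S$, and

$$z=t_0\mathbf 1+\sum\nolimits_lt_l\pi_l\quad\text{for some }t\text{ with }t_l\,\pi_l^Tx\le0\ \ \forall l.\tag{B.3}$$

**Lemma 1.** Every deviation of $S$ gives an admissible pair. Conversely, let $(x,z)$ be admissible, and let $w$ satisfy $\mathbf 1^Tw=0$ and $\pi_l^Tw\ne0$ for all $l$. For every large $T$, there is an operating condition in which a deviation of $S$ produces $(x,z)$ with $q=Tw$.

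Such $w$ are dense among the balanced vectors, because no line flow vanishes identically.

*Proof.* For the first claim, take $t=\bar\tau-\tau$ in (2). If $t_l>0$, then either $\bar q$ puts line $l$ at its upper limit or $q$ puts it at its lower limit. In both cases $\pi_l^Tx\le0$. The case $t_l<0$ is symmetric.

For the converse, put $q=Tw$ and $\bar q=q-x$. For large $T$, the flows $\pi_l^Tq$ and $\pi_l^T\bar q$ are nonzero and have the same sign. Orient each line so that both are positive, and let $F_l=\tilde F_l$ be the larger one.

If $t_l>0$, then $\bar q$ attains this limit, and if $t_l<0$, then $q$ does. Hence $\bar\tau_l=\max(t_l,0)$, $\tau_l=\max(-t_l,0)$, $\bar\tau_0=t_0$ and $\tau_0=0$ define two outcomes with $\bar\lambda-\lambda=z$. Setting $m_i=\bar\lambda_i+g_i\bar q_i$ makes $(\bar q,\bar\lambda)$ the regulated equilibrium. Finally, $b-\bar b=x-az$ vanishes outside $S$. ∎

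For a set $A$ of lines, let $W_A=\operatorname{span}\{\mathbf 1,\ \pi_l:l\in A\}$. Both $\mathbf 1^Tx=0$ and (B.3) hold whenever

$$z\in W_A\quad\text{and}\quad x\perp W_A.\tag{B.4}$$

A *zone* is a connected component of the network with $A$ deleted. A *circulation* is a vector of line currents that is conserved at every bus. The circulations form a space of dimension $\nu$.

**Lemma 2.** A vector $u$ lies in $W_A$ if and only if some circulation $y$ satisfies $u_i-u_j=X_ly_l$ on every line $l=(i,j)\notin A$. In particular, $W_A$ contains the indicator of every zone.

*Proof.* Let $C$ be the incidence matrix and $B=\operatorname{diag}(1/X_l)$. The balanced trades are the vectors $CBC^T\phi$, with line flows $-BC^T\phi$. So $u\in W_A$ exactly when some $t$ supported on $A$ satisfies $u^TCBC^T\phi=-t^TBC^T\phi$ for all $\phi$. This says that $y=B(C^Tu+t)$ satisfies $Cy=0$. ∎

Let $P_A$ be the orthogonal projection onto $W_A$ for the inner product $\sum_j\omega_ju_ju_j'$.

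**Lemma 3.** For every deviation of $S$, the vector $z$ is a convex combination of the vectors $P_A\delta^S$.

*Proof.* For each $s\in[0,1]$, exactly one outcome $(q(s),\lambda(s))$ satisfies

$$\lambda(s)=\bar\lambda-s\delta^S-\Omega^{-1}(q(s)-\bar q),\tag{B.5}$$

since this is the optimality condition of a strictly concave quadratic program on $Q$. It is $(\bar q,\bar\lambda)$ at $s=0$ and, by (B.2), it is $(q,\lambda)$ at $s=1$.

Fix a set $A$ and one limit for each line in $A$. Consider the $s$ for which $q(s)$ attains these limits and $\lambda(s)$ has a representation (2) with $\tau_l=0$ outside $A$. These $s$ form the projection of a polyhedron, hence a closed interval. Finitely many such intervals cover $[0,1]$, so we can partition $[0,1]$ into subintervals that each lie in one of them.

Over a subinterval of length $\theta$, the increment of $\lambda$ lies in $W_A$ and the increment of $q$ is orthogonal to $W_A$. Applying $P_A$ to the increment of (B.5) shows that $\lambda$ changes by $-\theta P_A\delta^S$. Summing over the subintervals proves the claim. ∎

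## Appendix C: Proof of Theorem 1

Let $e_i$ be the $i$th unit vector. The pair $(x,z)=(0,e_i)$ is admissible for $\{i\}$, by (B.4) with $A$ the set of all lines. It has $\delta=e_i$, so $\Lambda_k\ge1$.

Substituting $m_i=\bar\lambda_i+g_i\bar q_i$ and $\bar q_i=q_i-x_i$ in (1) gives

$$U_i-\bar U_i=q_i\big[z_i+\epsilon x_i-(\lambda_i^r-\lambda_i)\big]-(c_i+\epsilon)x_i^2.\tag{C.1}$$

*Part 1.* By A2, $\epsilon/g_i\le1/(I-1)$. For $i\in S$, (B.1) gives

$$|z_i+\epsilon x_i|\le|z_i|+\frac{|z_i|+|\delta_i|}{I-1}\le\frac{I+1}{I-1}\Lambda_k\|\delta\|_\infty.$$

Under (4), the first term of (C.1) is therefore nonpositive. This proves (5).

*Part 2.* Choose a deviation and a member $i$ with $|z_i|>\kappa\|\delta\|_\infty$ and $|z_i|\ge\|\delta\|_\infty$. If $\kappa<1$, the pair $(0,e_i)$ will do. Otherwise use Definition 3. Since $g_ix_i=z_i-\delta_i$, we have $x_iz_i\ge0$. Define

$$\psi(w)=\sum_{j\in S}\big[w_j(z_j+\epsilon x_j)-\kappa\|\delta\|_\infty|w_j|\big].$$

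Take any $o\notin S$. Then $\psi$ is positive at $w=\operatorname{sgn}(z_i)(e_i-e_o)$, and hence at a nearby balanced $w$ whose line flows are all nonzero.

Lemma 1 reproduces $(x,z)$, and so also $\delta$, with $q=Tw$. By (C.1), under any regulation with multiplier $\kappa$ the cartel's gain rises by at least

$$T\psi(w)-\sum_{j\in S}(c_j+\epsilon)x_j^2.$$

This is positive for large $T$. ∎

## Appendix D: Proof of Theorem 2

*Part 1.* A tree has no nonzero circulation. By Lemma 2, $W_A$ consists of the vectors that are constant on each zone, so $P_A$ takes weighted averages. Lemma 3 gives $\|z\|_\infty\le\|\delta^S\|_\infty$. The reverse bound $\Lambda_k\ge1$ is in Theorem 1.

*Part 2.* Admissibility gives $x^Tz\le0$. By (B.2), this is

$$\sum_j\omega_j\big(z_j-\tfrac12\delta_j^S\big)^2\le\tfrac14\sum_{j\in S}\omega_j\delta_j^2.$$

Keeping only the term of a member $i$ on the left yields

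$$|z_i|\le\tfrac12|\delta_i|+\tfrac12\Big(\sum_{j\in S}\frac{g_i}{g_j}\delta_j^2\Big)^{1/2}.$$

Since $g_i/g_j\le\rho$, (6) follows.

*Part 3.* Put $r=\rho(k-1)$ and $\beta=1/(1+\sqrt{1+r})$, so that $r\beta^2=1-2\beta$. Take a triangle with $X_{12}=1-\beta$, $X_{23}=\beta$ and $X_{13}=1$. Attach a lateral of $k-2$ buses to bus 2 and one of $I-k-1$ buses to bus 3. The cartel consists of buses 1 and 2 and the first lateral. Let $a=1$, $c_1=\rho$ and $c_j=1$ for $j\ne1$.

Let $A$ consist of the line $(1,3)$. By Lemma 2, $W_A=\operatorname{span}\{\mathbf 1,v\}$, where $v$ is $1$ at bus 1, $\beta$ at the other members and $0$ outside $S$. Set

$$z=P_A\mathbf 1_S=t_0\mathbf 1+t_1v,\qquad x=\Omega(z-\mathbf 1_S).$$

This pair is admissible by (B.4). Its gaps are $1$ on $S$ and $(1-g_j)t_0$ elsewhere.

A projection does not increase the norm, so $(I-k)t_0^2\le\sum_{j\in S}\omega_j\le k/2$. Hence $t_0\to0$ as $I\to\infty$, and eventually $\|\delta\|_\infty=1$. Since also $\epsilon\to0$, the equation $v^Tx=0$ gives

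$$z_1=t_0+t_1\ \longrightarrow\ \frac{1+r\beta}{1+r\beta^2}=\frac1{2\beta}.$$

This is the right side of (6). ∎

## Appendix E: Two Lemmas on Meshed Networks

### A. Reduction for the upper bounds

Scale $\delta^S$ so that $\|\delta^S\|_\infty\le1$. By Lemma 3, it suffices to bound $\|u\|_\infty$ for $u=P_A\delta^S$. By A2, every weight is at least $1/\max_ig_i$. Since $\sum_j\omega_ju_j^2\le\sum_{j\in S}\omega_j$,

$$\sum\nolimits_ju_j^2\le E:=\rho k.\tag{E.1}$$

We may assume that $A$ contains no cycle. Indeed, by Kirchhoff's voltage law, the flow on one line of a cycle is a linear combination of the flows on the others. Dropping that line from $A$ leaves $W_A$ unchanged.

The *drop* of a circulation $y'$ along a path or cycle is the signed sum of $X_ly_l'$ on it. Let $Y$ be the space of circulations with zero drop around every cycle that avoids $A$. For $y'\in Y$ and buses $i,j$ in one zone, let $\Delta_{ij}y'$ be the drop along any path from $i$ to $j$ that avoids $A$.

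By Lemma 2, each $y'\in Y$ corresponds to some $u'\in W_A$ with $u_i'-u_j'=\Delta_{ij}y'$. If all these drops vanish, then $y'$ is supported on the forest $A$, so $y'=0$.

Let $y\in Y$ be the circulation of $u$. List each pair of distinct buses in a common zone once, ordered so that $\Delta_{ij}y=u_i-u_j\ge0$.

**Lemma 4.** There is $\sigma\in Y$ such that:

(a) $|\sigma_l|\le|y_l|$ for every $l\notin A$;

(b) $\|u\|_\infty\le1+(\nu+1)\max_{ij}\Delta_{ij}\sigma$, where an empty maximum is zero;

(c) if $y'\in Y$ has $\Delta_{ij}y'=0$ for every pair with $|\Delta_{ij}\sigma|\le2$, then $y'=0$.

*Proof.* Zone indicators lie in $W_A$, so $u$ and $\delta^S$ have the same weighted mean on each zone. Therefore $\|u\|_\infty\le1+\max_{ij}\Delta_{ij}y$. If $Y=\{0\}$, take $\sigma=0$.

Otherwise, write the orthogonality of $u-\delta^S$ to $W_A$ in terms of differences:

$$\sum_{ij}\gamma_{ij}\,(\Delta_{ij}y')\,\big(\Delta_{ij}y-\delta_i^S+\delta_j^S\big)=0\qquad\forall y'\in Y.\tag{E.2}$$

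Here $\gamma_{ij}>0$ is $\omega_i\omega_j$ divided by the total weight of the zone.

Call a pair *small* if $\Delta_{ij}y\le2$, and *large* otherwise. Let $\mathcal P$ be the set of $y'\in Y$ with $\Delta_{ij}y'=\Delta_{ij}y$ on small pairs and $\Delta_{ij}y'\ge2$ on large pairs.

A nonzero recession direction of $\mathcal P$ would have zero drops on small pairs and nonnegative drops on large pairs, at least one of them positive. Since $|\delta_i^S-\delta_j^S|\le2$, it would make the sum in (E.2) positive. Hence $\mathcal P$ is a polytope. It contains $y$ and has dimension at most $\nu$.

By Carathéodory's theorem, $y=\sum_t\theta_ty^t$ is a convex combination of at most $\nu+1$ vertices. All the drops $\Delta_{ij}$ are nonnegative on $\mathcal P$, so every term satisfies $0\le\Delta_{ij}(\theta_ty^t)\le\Delta_{ij}y$.

Let $\sigma$ be the term that contributes most to the largest drop of $y$. This gives (b). Applying the last inequality to the two ends of a line gives (a). The constraints active at the vertex $y^t$ have full rank on $Y$, and each has a drop in $[0,2]$. Since $0\le\theta_t\le1$, this gives (c). ∎

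### B. Construction for the lower bounds

A *core* is a connected network in which a current flows from one terminal bus to another, with the reactances acting as resistances. We require its potential $v$ to sum to zero and to take the values $1/2$ and $-1/2$ at two buses.

**Lemma 5.** Let a core have $n_0$ buses and $\nu-1$ loops. Put $E_0=\sum_jv_j^2$ and $K=\lceil2E_0\rceil$. If the $c_i$ are equal and $n_0+2K\le k<I$, then the core extends, by lines of unit reactance, to an $I$-bus network with $\nu$ loops and $\Lambda_k\ge\|v\|_\infty$.

*Proof.* Attach a lateral of $K$ buses to each of the two buses with potential $\pm1/2$. The core and these laterals form $S$. Join a new bus $o$ to both terminals, and let these two lines form $A$. Attach all remaining buses to $o$ as a lateral.

Write $g$ for the common value of the $g_i$, and define $(x,z)$ as follows.

| | $z_j$ | $gx_j$ | $\delta_j=z_j-gx_j$ |
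|---|---|---|---|
| Core | $v_j$ | $v_j$ | $0$ |
| Lateral at potential $\pm1/2$ | $\pm1/2$ | $\mp E_0/K$ | $\pm(1/2+E_0/K)$ |
| Outside $S$ | $0$ | $0$ | $0$ |

Returning the core's current through $o$ gives a circulation, so $z\in W_A$ by Lemma 2. The space $W_A$ has dimension at most three. It is therefore spanned by $z$ and the two zone indicators.

The vector $x$ sums to zero on each zone, and

$$g\,z^Tx=E_0-2K\cdot\frac{E_0}{2K}=0.$$

Thus (B.4) holds and the pair is admissible. Since $\|\delta\|_\infty\le1$, Lemma 1 gives the claim. ∎

## Appendix F: Proof of Theorem 3

Normalize all reactances to one. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $\nu$.

### Part 1: Upper bound

Take $u$, $y$, $\sigma$ and $E\ge1$ from Appendix E.

*Step 1: A path has few lines with large current.* Let $\Gamma$ be a simple path or simple cycle that avoids $A$. We claim that, for $s>0$,

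$$\#\{l\in\Gamma:\ |\sigma_l|\ge s\}\le(2\nu+1)\,(12E/s^2)^{1/3}.\tag{F.1}$$

Form the union of $\Gamma$ and the support of $y$, and take the component that contains $\Gamma$. Since $y$ is a circulation, only the ends of $\Gamma$ can have degree one in this component. The component has at most $\nu$ loops, so $\sum(\deg-2)\le2\nu-2$ on it. Hence at most $2\nu$ of its buses have degree three or more.

The signed current $y$ along $\Gamma$ can change only at these buses. So $\Gamma$ splits into at most $2\nu+1$ runs of constant current. On a run of $n$ lines with $|y_l|\ge s$, the values of $u$ form an arithmetic progression of $n+1$ terms with step at least $s$. By (E.1),

$$E\ge\frac{s^2n(n+1)(n+2)}{12}\ge\frac{s^2n^3}{12}.$$

Together with Lemma 4(a), this proves (F.1).

*Step 2: An ordered basis of loops.* Choose a spanning tree of the whole network that maximizes $\sum_l|\sigma_l|$. Let $s_1\ge\dots\ge s_\nu\ge0$ be the values of $|\sigma_l|$ on the remaining lines. Let $\chi_t$ be the unit circulations on their fundamental cycles, oriented so that

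$$\sigma=\sum\nolimits_ts_t\chi_t.$$

By maximality of the tree, every line in the support of $\chi_t$ has $|\sigma_l|\ge s_t$.

Put $M_t=(E/s_t^2)^{1/3}$, with $M_t=\infty$ if $s_t=0$ or $t=\nu+1$. Then $M_1\le\dots\le M_{\nu+1}$. By (F.1), along any simple path or simple cycle that avoids $A$:

- the drop of $\chi_t$ is an integer of absolute value $\lesssim M_t$;
- the drop of $s_t\chi_t$ has absolute value $\lesssim(E/M_t)^{1/2}$.

The second statement uses $s_t=E^{1/2}M_t^{-3/2}$. Lemma 4(b) now gives

$$\|u\|_\infty\lesssim1+(E/M_1)^{1/2}.\tag{F.2}$$

It remains to prove that $M_1\gtrsim E^{3^{-\nu}}$.

*Step 3: Each scale is at most the cube of the previous bound.* Let $J$ be the number of indices with $M_t\le E$. If $J=0$, then $M_1>E$ and we are done.

Otherwise, form a matrix $H$ with two kinds of rows. There is one row for each simple cycle that avoids $A$. There is also one row for each pair with $|\Delta_{ij}\sigma|\le2$, represented by a simple path that avoids $A$. Column $t$ lists the drops of $\chi_t$.

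The entries of $H$ are integers, and $\|Hs\|_\infty\le2$ for $s=(s_1,\dots,s_\nu)$. Its columns are linearly independent. Indeed, a combination of the $\chi_t$ annihilated by the cycle rows lies in $Y$, and Lemma 4(c) then applies.

Fix $j$ with $1\le j\le J$, and put $M_{j+1}'=\min(M_{j+1},E)$. Select $j$ rows on which the first $j$ columns form a nonsingular matrix. Its determinant is a nonzero integer. Move the other columns to the right side. By Step 2, the entries of the right side have absolute value

$$\lesssim1+(E/M_{j+1})^{1/2}\lesssim(E/M_{j+1}')^{1/2}.$$

Cramer's rule for $s_1$ therefore gives

$$E^{1/2}M_1^{-3/2}=s_1\lesssim M_2\cdots M_j\,(E/M_{j+1}')^{1/2},$$

where the product is empty if $j=1$. Equivalently,

$$M_{j+1}'\lesssim M_1^3\,(M_2\cdots M_j)^2.\tag{F.3}$$

For $j<J$ we have $M_{j+1}'=M_{j+1}$. Since $3+2(3+\dots+3^{j-1})=3^j$, induction on $j$ yields $M_{j+1}'\lesssim M_1^{3^j}$.

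At $j=J$ we have $M_{J+1}'=E$. Hence $M_1\gtrsim E^{3^{-J}}\ge E^{3^{-\nu}}$, and (F.2) gives $\|u\|_\infty\lesssim E^{\alpha_\nu}$.

### Part 2: Lower bound

Let $n\ge3$ be odd and put $n_t=n^{3^{t-1}}$ for $1\le t\le\nu$. Start with a path $\Gamma_1$ of $n_1$ lines, whose ends are the terminals. For $t<\nu$, add a path $\Gamma_{t+1}$ of $n_{t+1}$ lines in parallel with the middle line of $\Gamma_t$. The resulting network has $\nu-1$ loops.

Set $h_{\nu+1}=1$ and $f_{\nu+1}=0$. For $t=\nu,\dots,1$, define

$$f_t=h_{t+1}+f_{t+1},\qquad h_t=(n_t-1)f_t+h_{t+1}.$$

Send the current $h_{t+1}$ through the middle line of $\Gamma_t$ and the current $f_t$ through its other lines. The first recursion is current conservation. The second says that the drop along $\Gamma_t$ is $h_t$, so parallel routes have equal drops.

The network has a reflection that exchanges the terminals, and we choose the potential $v$ to be odd under it. Then $v$ sums to zero and equals $\pm1/2$ at the ends of the middle line of $\Gamma_\nu$. So we have a core, and $\|v\|_\infty=h_1/2$.

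Since $0\le f_{t+1}\le h_{t+1}$, we have $n_th_{t+1}\le h_t\le2n_th_{t+1}$. Therefore

$$n^{(3^\nu-3^{t-1})/2}\le h_t\le2^\nu\,n^{(3^\nu-3^{t-1})/2}.$$

On $\Gamma_t$ we have $|v_j|\le h_t/2$, so

$$E_0\le\sum\nolimits_t(n_t+1)h_t^2\lesssim n^{3^\nu}.$$

Thus $n_0+2K\le C'n^{3^\nu}$ for some $C'$ that depends only on $\nu$. For large $k$, take the largest odd $n$ with $C'n^{3^\nu}\le k$. Lemma 5 gives

$$\Lambda_k\ge\tfrac12\,n^{(3^\nu-1)/2}\gtrsim k^{\alpha_\nu}.\qquad∎$$

## Appendix G: Proof of Proposition 2

*Part 1.* Normalize the reactances to lie in $[1,R]$, and use Lemma 4. If $\sigma=0$, then $\|u\|_\infty\le1$. Otherwise $\sigma$ is a current of some size $s>0$ around the only loop.

A simple path that avoids $A$ meets the loop in at most one arc. If this arc has $n$ lines, the drop of $\sigma$ along the path has absolute value between $sn$ and $Rsn$. By Lemma 4(c), some nonzero drop is at most $2$, so $s\le2$.

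By Lemma 4(a), $u$ is monotone along such an arc with steps of at least $s$. Then (E.1) gives $s^2n^3/12\le E$. Every drop of $\sigma$ is thus at most $R(12Es)^{1/3}\le R(24E)^{1/3}$, and Lemma 4(b) gives the claim.

*Part 2.* Put $\beta=2/\sqrt k$. Join two terminals by two paths of two lines each, with reactances $(1-\beta,1+\beta)$ and $(1+\beta,1-\beta)$. For large $k$, $(1+\beta)/(1-\beta)\le R$.

Give the terminals the potentials $\pm1/(2\beta)$. The two middle buses then have potentials $\pm1/2$. This is a core with one loop, $n_0=4$ and $E_0=k/8+1/2$.

For $k\ge16$ we have $n_0+2K\le k/2+8\le k$. Lemma 5 gives $\Lambda_k\ge1/(2\beta)=\sqrt k/4$. ∎
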